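# Private and Communication-Efficient Edge Learning Needs an Honest Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

Random sparsification saves communication in distributed learning. Under secure summation, however, transmitting a fraction $p$ of the coordinates multiplies the error due to privacy by $1/p$. A trusted server avoids this loss by hiding which coordinates were sent. We determine when a network without a trusted party can do the same.

Let $n$ devices hold $m$ gradients each in dimension $d$. Write $\mathcal E=d/(nm\epsilon)^2$ for the mean squared error of a trusted curator, up to logarithms. In the regime $1/n\ll\mathcal E\le1$ we prove three results.

i) If more than half of the network may collude, every statistically private protocol that sends $pd$ bits per device has error $\Omega(\min\{\mathcal E/p,(\mathcal E^2/p)^{1/3},1\})$. The bound allows any topology, any number of rounds, unlimited shared keys and unlimited server traffic.

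ii) Sparsified Gaussian masking has error $\tilde O(\mathcal E/p)$. It is therefore optimal among all protocols for $p\ge\sqrt{\mathcal E}$. Among one-round two-server protocols it is optimal for every $p$.

iii) With an honest majority the loss disappears. The curator's accuracy costs $\tilde O(nm^2\epsilon^2)$ bits per device below the threshold of one half, and $\tilde\Theta(d)$ bits above it.

## 1. Introduction

In edge learning, devices keep their data and exchange model updates. The updates must be short, because links are slow, and they must be differentially private, because other parties see them.

Zhang, Fang, Liu and Zhu [1] described these two goals as conflicting. They combined a random sparsifier with Gaussian masking, and bounded the privacy loss in proportion to the number of transmitted coordinates. In their design every device adds its own noise, which costs $n$ times the error of a trusted curator.

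Secure summation removes this factor, since noise is then added once to each coordinate of the sum. But a new loss appears. If a fraction $p$ of the coordinates is sent, the same accounting lets the noise variance shrink by a factor $p$, while rescaling the sum multiplies it by $1/p^2$. The error due to privacy grows by $1/p$.

Later work suggests that this loss is a defect of particular algorithms. Under local privacy, the error is governed by the stricter of the two constraints [2]. With a trusted server or shuffler, hiding the sampled positions removes the factor $1/p$ [3]. Two non-colluding servers can hide them under a cryptographic assumption [4].

This leaves the underlying question unanswered: *is the conflict real for a network that trusts nobody?* A lower bound must cope with interaction, secret sharing and secret routing, any of which might hide the positions. We show that the conflict is real and locate the threshold at which it appears.

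- **A lower bound for all protocols.** Suppose two possible coalitions cover the network and overlap in a constant fraction of the devices. Then compressing by a factor $1/p$ multiplies the curator's error by $\Omega(1/p)$, for all $p\ge\sqrt{\mathcal E}$ (Theorem 1). This includes two-server systems such as Prio [5], when either server may collude with devices. The bound also applies to the total communication of a training run (Corollary 2).

- **Optimality of sparsified Gaussian masking.** A public random sparsifier, secure summation and a Gaussian mask attain the bound (Theorem 3). No encoder and no sharper privacy analysis can gain more than logarithmic factors.

- **A threshold at one half.** With an honest majority, the costs of privacy and compression add instead of multiplying (Theorems 3 and 4). The resulting gap in communication can approach a factor of $n$.

One range remains unresolved. For $p<\sqrt{\mathcal E}$ our bounds match for one-round protocols (Proposition 5), but not for interactive ones.

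Section 2 discusses related work, and Section 3 collects background. Section 4 gives the model, the algorithm and the results. Section 5 concludes. The main proofs are in Appendix A.

## 2. Related Work

The closest lower bounds concern a single secure sum. Chen, Choquette-Choo, Kairouz and Suresh [6] showed that linear encoders need about $\min\{d,n^2\epsilon^2\}$ bits to reach the curator's accuracy. Chen, Özgür, Cormode and Bharadwaj [7] proved rate-distortion bounds for perfectly secure single-server aggregation. In both models, each message must be as long as the information released about the aggregate. This fails once different devices join different sums, as in Algorithm 1 below. These bounds therefore do not apply to general protocols.

On the algorithmic side, Chen, Song, Özgür and Kairouz [3] established privacy amplification by hidden sparsification. Our honest-majority protocol is their idea, run inside standard secure computation [8]. Asi, Feldman, Keller, Rothblum and Talwar [4] noted that public positions inflate the noise, and hid the positions from two servers using pseudorandom generators. Theorem 1 shows that a computational assumption is necessary for this. Tang, Zhu and Tang [9] hide top-$K$ positions unconditionally, with an offline phase whose cost grows with the dimension.

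Other limits of distributed privacy concern message counts for scalar sums [10], two-party accuracy [11], and sample complexity with several servers [12]. To our knowledge, no published bound shows that the costs of privacy and compression multiply for general protocols.

Our proof borrows three ideas: splitting the parties into two coalitions [13], fingerprinting [14, 15], and controlling a posterior with random side information [16]. The new step divides the fingerprinting statistic between the two coalitions. Each part has a variance governed by the bits that one device sends, plus a correction for the correlation between devices.

## 3. Differential Privacy and Gaussian Side Information: A Primer

**1) Differential privacy.** Two laws $P_0,P_1$ are *$(\epsilon,\delta)$-close* if $P_c(E)\le e^\epsilon P_{1-c}(E)+\delta$ for every event $E$ and $c\in\{0,1\}$. Our lower bounds use privacy only through the following lemma.

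**Lemma 1.** *Let $P_0,P_1$ be $(\epsilon,\delta)$-close with $\epsilon\le1$, and let $\mathbb E$ refer to $(P_0+P_1)/2$. If $\mathbb E_0h=0$, then*
$$\mathbb Eh\le\epsilon\sqrt{\mathbb E_0h^2}+\sqrt{\delta\,\mathbb Eh^2}.$$

*Proof.* The measure $(P_1-e^\epsilon P_0)_+$ is dominated by $P_1$ and has mass at most $\delta$. Hence $\mathbb E_1h_+\le e^\epsilon\mathbb E_0h_++\sqrt{\delta\mathbb E_1h^2}$. Likewise $\mathbb E_1h_-\ge e^{-\epsilon}\mathbb E_0h_--\sqrt{\delta\mathbb E_0h^2}$. Subtracting gives $2\mathbb Eh=\mathbb E_1h\le\sinh(\epsilon)\,\mathbb E_0|h|+2\sqrt{\delta\mathbb Eh^2}$. ∎

**2) Gaussian side information.** Let $\theta$ be a Gaussian vector and $V$ any random variable. Put $Z_s=\sqrt s\,\theta+G$, where $G$ is an independent standard Gaussian vector. Define $M_V(s)=\mathbb E\|\theta-\mathbb E[\theta|V,Z_s]\|^2$. With information measured in nats, two standard identities [17, 18] are
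$$I(\theta;Z_s|V)=\frac12\int_0^sM_V(u)\,du,\qquad M_V'(s)=-\mathbb E\|\mathrm{Cov}(\theta|V,Z_s)\|_F^2.\tag{1}$$

If $\Pi$ is a function of $V$, then $I(\theta;Z_s|\Pi)-I(\theta;Z_s|V)=I(V;Z_s|\Pi)\le I(\theta;V|\Pi)$. The first identity therefore gives
$$\int_0^\infty\mathbb E\big\|\mathbb E[\theta|V,Z_s]-\mathbb E[\theta|\Pi,Z_s]\big\|^2ds\le2I(\theta;V|\Pi).\tag{2}$$

## 4. The Price of Compression Without an Honest Majority

### 4.1 Problem Formulation

**Task.** Device $i\in[n]$ holds $m$ records $g_{i1},\dots,g_{im}\in[-1/\sqrt d,1/\sqrt d]^d$. This is the coordinate-wise gradient bound of [1]. There may also be any number of servers, which hold no data. A designated party outputs an estimate $\hat g$ of $\bar g=\frac1{nm}\sum_{i,r}g_{ir}$. We write $\mathrm{MSE}$ for the supremum of $\mathbb E\|\hat g-\bar g\|^2$ over datasets.

**Protocols.** At the start, each set of parties receives a key known to its members only. The keys have arbitrary finite length and are independent of each other and of the data. The key shared by all parties is the *public coin*.

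The protocol then runs for a bounded but arbitrary number of steps. In each step, one party emits a symbol from a finite alphabet, drawn from a distribution that depends on its view. Every other party observes some function of that symbol. The speaker and these functions are determined by the *public transcript*, which consists of the public coin and the symbols broadcast to everyone so far. A party's *view* consists of its data, keys, emitted symbols and observations.

This model covers secure links, wireless multicast, relaying over any topology, and secretly chosen recipients.

**Cost.** Device $i$ *sends $b_i$ bits* if, given the public coin, the sequence of symbols it emits has at most $2^{b_i}$ possible values. The numbers $b_i$ may depend on the public coin, and we require $\frac1n\sum_ib_i\le b$. Keys, and everything that servers send, are free.

**Privacy.** Fix a family of *admissible* coalitions. All parties follow the protocol. The protocol is *$(\epsilon,\delta)$-private* if changing one record of a device outside an admissible coalition yields $(\epsilon,\delta)$-close laws for that coalition's joint view.

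**Definition 1.** The family is *$\gamma$-covering* if the parties can be partitioned into sets $A,S,B$ such that:

- $S$ consists of at least $\gamma n$ devices;
- $A\cup S'$ and $B\cup S'$ are admissible for every $S'\subseteq S$.

Two servers, either of which may collude with devices, give a $1$-covering family. A peer-to-peer network in which any $t>n/2$ devices may collude is $(2t/n-1)$-covering.

Throughout, $\mathcal E=d/(nm\epsilon)^2$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(nmd/\epsilon\delta)$.

**Assumption 1.** We have $0<\epsilon\le1$, $0<\delta\le(\epsilon/nmd)^4$ and $C/n\le\mathcal E\le1$. Here $C$ is a sufficiently large constant depending only on $\gamma$.

The last condition is the high-dimensional regime $Cn(m\epsilon)^2\le d\le n^2(m\epsilon)^2$. In lower dimension, the sampling error of the sparsifier dominates the error due to privacy.

### 4.2 Sparsified Gaussian Masking with Secure Summation

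The algorithm uses $H$ *helpers*, which are either the servers or devices chosen by the public coin. We take $1/p$ to be an integer dividing $d$, since rounding and padding affect only constants.

---

**Algorithm 1.** Set $\rho=\epsilon^2/(9\ln(4/\delta))$, $\sigma^2=2pd/\rho$ and $Q=8nm$.

1. Split the coordinates into $pd$ blocks of size $1/p$. For each device and each block, the public coin selects one coordinate uniformly and independently.
2. For each selected coordinate $j$, device $i$ rounds every $\sqrt d\,[g_{ir}]_j$ to an unbiased random sign and adds the $m$ signs. It gives the helpers uniformly random additive shares of this sum modulo $Q$.
3. For each coordinate, each helper adds its shares and a discrete Gaussian with parameter $\sigma^2$. It broadcasts the result modulo $Q$.
4. Add the broadcasts modulo $Q$ to obtain $Y\in[-Q/2,Q/2)^d$. Output $\hat g=Y/(nmp\sqrt d)$.

---

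**Remark 1.** The ingredients are standard. As in [1], the selected positions are public, and the mask is calibrated to the number of transmitted coordinates.

### 4.3 Main Theoretical Results

**1) Lower bound.**

**Theorem 1 (Privacy–Communication Conflict).** *For each $\gamma>0$ there is $c>0$ with the following property. Let Assumption 1 hold and let $0<p\le1$. Every protocol that is $(\epsilon,\delta)$-private against a $\gamma$-covering family and sends $b=pd$ bits per device satisfies*
$$\mathrm{MSE}\ge c\min\Big\{\frac{\mathcal E}{p},\ \Big(\frac{\mathcal E^2}{p}\Big)^{1/3},\ 1\Big\}.\tag{3}$$
*In particular, for $p\ge\sqrt{\mathcal E}$,*
$$\mathrm{MSE}\ge\frac{c\,d^2}{n^2m^2\epsilon^2\,b}.$$

**Remark 2.** Here is the idea of the proof. An accurate estimate must correlate with the individual records, and privacy bounds this correlation by $\epsilon$ times a standard deviation. In the usual fingerprinting argument, that deviation comes from all $d$ coordinates. We instead compare the estimate with one formed without a given device's links. The difference depends on few bits, so it behaves like a vector of dimension $b$. Privacy against one coalition controls this difference, and privacy against the other controls the remainder.

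The bound passes to training, with $b$ counting the bits of all iterations together.

**Corollary 2 (Training).** *There is a $1$-smooth loss $f(x;g)$, with partial derivatives bounded by $1/\sqrt d$, whose empirical risk $F$ always has a minimizer and for which the following holds. Under the conditions of Theorem 1, every training protocol has a dataset on which its output $\hat x$ makes $\mathbb E\|\nabla F(\hat x)\|^2$ at least a constant multiple of the right side of (3).*

This loss lies in the class studied in [1]. We do not claim that the corollary is tight over all non-convex losses.

**2) Matching upper bounds.** Here we assume that any two parties can communicate securely.

**Theorem 3 (Achievability).** *Let $\epsilon\le1$ and $\max\{1/n,1/d\}\le p\le1$, and let $H$ be polylogarithmic. Each of the following is achieved by an $(\epsilon,\delta)$-private protocol with $b=\tilde O(pd)$.*

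*(i) Suppose each admissible coalition misses some helper, with probability at least $1-\delta/4$. Then Algorithm 1 has*
$$\mathrm{MSE}=\tilde O\Big(\frac1{np}+\frac{\mathcal E}{p}\Big).$$

*(ii) Suppose each admissible coalition contains fewer than half of the helpers, with probability at least $1-\delta/4$. Then there is a protocol with*
$$\mathrm{MSE}=\tilde O\Big(\frac1{np}+\mathcal E\Big).$$

**Theorem 4 (Threshold).** *Let Assumption 1 hold. Consider a peer-to-peer network in which any $\lfloor an\rfloor$ devices may collude, for a constant $a<1$.*

*(i) If $a<1/2$, error $\tilde O(\mathcal E)$ is achievable with $\tilde O(1+nm^2\epsilon^2)$ bits per device.*

*(ii) If $a>1/2$ and $1\le\kappa<c/\sqrt{\mathcal E}$, error $\kappa\mathcal E$ requires $cd/\kappa$ bits per device. Error $\tilde O(\kappa\mathcal E)$ is achievable with $\tilde O(1+d/\kappa)$ bits.*

*Now suppose instead that any one server may collude with any set of devices. Then (i) holds with three servers, and (ii) holds with two.*

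**Remark 3.** Take $m\epsilon=1$ and $d=n^{1.9}$. Up to logarithms, $n$ bits per device give the curator's accuracy with three servers. With two servers, $n^{1.9}$ bits are necessary, however much the servers communicate.

**3) Insights and guidelines for co-design.** Call a two-server protocol *one-round* if it has the following form:

- there are no keys besides the public coin;
- the devices simultaneously send one message to each server;
- server 2 sends one message to server 1, which outputs the estimate.

For such protocols the factor $1/p$ persists until the error becomes trivial.

**Proposition 5.** *Let Assumption 1 hold and let $0<p\le1$. Suppose a one-round protocol sends $pd$ bits per device and is $(\epsilon,\delta)$-private against either server together with any set of devices. Then $\mathrm{MSE}\ge c\min\{\mathcal E/p,1\}$.*

A designer who wants both strong compression and the curator's accuracy must therefore change the trust model. An honest majority suffices, as does a trusted shuffler [3] or computational privacy [4]. More rounds, longer shared keys and better connectivity do not.

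## 5. Conclusion

In high dimension, the costs of privacy and compression multiply when a majority may collude, and add when the majority is honest. In the first case, random sparsification with Gaussian masking and secure summation is optimal up to logarithms for $p\ge\sqrt{\mathcal E}$. For interactive protocols and $\mathcal E\le p<\sqrt{\mathcal E}$, our results place the optimal error between $\Omega(\mathcal E/p^{2/3})$ and $\tilde O(\mathcal E/p)$. Closing this gap remains open.

## Appendix A. Proof of Main Results

### A.1 Proof of Theorem 1

For disjoint sets of parties $A'$ and $B'$, the *cross record* $\mathrm{rec}(A',B')$ consists of:

- the public transcript;
- the keys known to both sets;
- the observations that each set makes of the other's symbols.

Each of the two sets can compute it from its own view. We use the following form of the rectangle property.

**Lemma 2.** *Let $A',B'$ partition the parties. Given all the data, the probability that $A'$ has the view $w$ is*
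$$\alpha(w;\text{data of }A')\;\beta(\mathrm{rec}(A',B');\text{data of }B')$$
*for some functions $\alpha,\beta$ with values in $[0,1]$.*

*Proof.* The probability of an execution is a product, with one factor for each key and one for each emitted symbol. The factors for the keys known to $A'$ and the symbols emitted by $A'$ form $\alpha$. The other factors depend only on the cross record and on the data, keys and symbols of $B'$. Summing their product over the keys and symbols of $B'$ consistent with the cross record gives $\beta$. ∎

Let $A,S,B$ be as in Definition 1. We may assume that the output party is in $A$, by exchanging $A$ with $B$ or by moving that party from $S$ to $A$. Then $N:=|S|\ge\gamma n/2$.

Put $\lambda=C_1(\mathrm{MSE}+1/n)^{1/2}$. The minimum in (3) is at least $\mathcal E\ge C/n$, so it suffices to prove (3) with $\lambda^2$ in place of $\mathrm{MSE}$. We may assume $\lambda\le c_1$. Here $C_1$ is a large constant and $c_1$ a small one. The constants hidden by $\lesssim$ depend only on $\gamma$, and not on $C_1$ or $c_1$.

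**Step 1: The hard distribution.** Independently draw

- $\theta\sim\mathcal N(0,\lambda^2I)$;
- standard Gaussian vectors $\eta_j$ and $\xi_{jr}$;
- uniform bits $\chi_{jr}\in\{0,1\}$.

For $j\in S$ and $r\in[m]$, set
$$X_{jr}=\theta+\eta_j+\xi_{jr},\qquad g_{jr}=\chi_{jr}\,\mathrm{sign}(X_{jr})/\sqrt d.$$
All other records are zero. Write $D_j=(X_{jr},\chi_{jr})_{r\le m}$.

A coordinate of $\mathrm{sign}(X_{jr})$ has conditional mean $\pi^{-1/2}\int_0^ye^{-u^2/4}du$, where $y$ is the corresponding coordinate of $\theta$. The integral differs from $y$ by at most $|y|^3/12$. The devices are independent given $\theta$, so $\mathbb E\|\bar g-\mathbb E[\bar g|\theta]\|^2\le1/n$. Hence $\hat\theta=2\sqrt{\pi d}\,(n/N)\,\hat g$ has squared error $\lesssim d(\lambda^2/C_1^2+\lambda^6)$. For large $C_1$ and small $c_1$,
$$\mathbb E\|\hat\theta-\theta\|^2\le\lambda^2d/2.\tag{4}$$

Order $S$ uniformly at random, and choose $r\in[m]$ uniformly. Conditional expectations below are taken for a fixed ordering. Unconditional ones also average over the ordering and $r$.

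Fix $s\ge0$ and an integer $k\ge0$. Let $U$ be the first $k$ devices and $i$ the next one. Put
$$A'=A\cup U,\qquad B'=(B\cup S)\setminus(U\cup\{i\}).$$
Both are admissible, and neither contains $i$. Let $V_k$ be the view of $A'$ together with $D_U$, and let $\Pi=(\mathrm{rec}(A',B'),D_U)$. Define the three nested estimates
$$t^\circ=\mathbb E[\theta|\Pi,Z_s],\qquad t=\mathbb E[\theta|V_k,Z_s],\qquad t^+=\mathbb E[\theta|V_{k+1},Z_s],$$
and let $\Sigma^+=\mathrm{Cov}(\theta|V_{k+1},Z_s)$.

Given only $(D_U,Z_s)$, the law of $\theta$ is $\mathcal N(t_0,I/\tau)$ for some mean $t_0$, where
$$\tau=\lambda^{-2}+s+\omega k,\qquad\omega=\frac m{m+1}.$$
Define
$$\Lambda(k,s)=\tau^2\,\mathbb E\|t-t_0\|^2=\tau d-\tau^2\,\mathbb E\|t-\theta\|^2.$$
By (4), $\Lambda(0,0)\ge d/(2\lambda^2)$.

**Step 2: Fingerprinting and a monotone potential.** Condition on $Z_s$ and on every $D_j$. Up to a constant, the posterior log-density of $(\theta,(\eta_j)_{j\in S\setminus U})$ is
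$$-\frac\tau2\|\theta-t_0\|^2-\frac12\sum_{j\in S\setminus U}\Big(\|\eta_j\|^2+\sum_{r'}\|X_{jr'}-\theta-\eta_j\|^2\Big).$$
Its gradients in $\theta$ and $\eta_i$ are $\sum_{j\in S\setminus U}\sum_{r'}\xi_{jr'}-\tau(\theta-t_0)$ and $\sum_{r'}\xi_{ir'}-\eta_i$. Both have posterior mean zero and are conditionally independent of $t$. Pairing them with $t$ gives
$$\mathbb E\langle\xi_{ir},t\rangle=\frac{\Lambda(k,s)}{\tau m(N-k)},\qquad\mathbb E\langle\eta_i,t\rangle=\frac{\Lambda(k,s)}{\tau(N-k)}.\tag{5}$$

Let $\bar X=\frac1m\sum_{r'}X_{ir'}$ and $\tau_+=\tau+\omega$, and consider the linear update $\tilde t=(\tau t+\omega\bar X)/\tau_+$. The vector $\bar X-\theta$ is $\mathcal N(0,I/\omega)$ and independent of $\theta$. By (5), $\mathbb E\langle\bar X-\theta,t\rangle=\Lambda(k,s)/(\omega\tau(N-k))$. Expanding the square gives
$$\tau_+^2\,\mathbb E\|\tilde t-\theta\|^2=\tau_+d-\frac{N-k-2}{N-k}\,\Lambda(k,s).$$
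Since $\tilde t$ is a function of $(V_{k+1},Z_s)$, Pythagoras' theorem yields
$$\tau_+^2\,\mathbb E\|t^+-\tilde t\|^2=\Lambda(k+1,s)-\frac{N-k-2}{N-k}\,\Lambda(k,s).$$
Also, the second identity in (1) gives
$$\partial_s\Lambda(k,s)=\mathbb E\|\tau\,\mathrm{Cov}(\theta|V_k,Z_s)-I\|_F^2.$$

For $k\le N/4$, define
$$\Phi(k,s)=\frac{N(N-1)}{(N-k)(N-k-1)}\,\Lambda(k,s).$$
The prefactor lies in $[1,3]$. By the last two identities, $\Phi$ is nondecreasing in both arguments, so $d/(2\lambda^2)\le\Phi(k,s)\le3\tau d$. Moreover,
$$\tau_+^2\Big(\mathbb E\|t^+-\tilde t\|^2+\mathbb E\|\Sigma^+-I/\tau_+\|_F^2\Big)\le\Phi(k+1,s)-\Phi(k,s)+\partial_s\Phi(k+1,s).\tag{6}$$

**Step 3: Using the communication bound.** Let $o$ be the sequence of symbols emitted by device $i$. Define a second experiment $\tilde P$ as follows. Given the public coin, draw $o$ uniformly from its at most $2^{b_i}$ possible values. Device $i$ then emits the symbols of $o$ in order, whatever it sees, and a fixed symbol if the list runs out.

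Consider the joint law of $\theta$, $(D_j)_{j\ne i}$, the keys, all symbols and $o$. The true law $P$ and the law $\tilde P$ differ in one factor. Under $P$ it is the probability of device $i$'s choices, averaged over $D_i$ given $\theta$, which is at most one. Under $\tilde P$ it is at least $2^{-b_i}$. Thus $\mathrm{KL}(P\|\tilde P)\le\mathbb Eb_i\ln2$.

Under $\tilde P$, fixing $o$ leaves a protocol whose parties are partitioned into $A'$ and $B'$. By Lemma 2, $\theta$ and $V_k$ are then independent given $(\Pi,o)$. Conditional mutual information is at most the divergence from any law with this conditional independence. So under $P$,
$$I(\theta;V_k|\Pi)\le I(\theta;o|\Pi)+I(\theta;V_k|\Pi,o)\le2\,\mathbb Eb_i\ln2.$$
The device $i$ is uniform in $S$. Therefore (2) gives, for every $k$,
$$\int_0^\infty\mathbb E\|t-t^\circ\|^2\,ds\lesssim b.\tag{7}$$

**Step 4: Using privacy against both coalitions.** For now, fix the ordering and $r$. Write $\xi=\xi_{ir}$, and let $P_0,P_1$ be the laws given $\chi_{ir}=0,1$. Flipping $\chi_{ir}$ changes one record. Hence Lemma 1 applies to any function of the following, provided its $P_0$-mean is zero:

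- the Gaussian variables;
- the bits $\chi$ other than $\chi_{ir}$;
- the view of *one* of $A'$ and $B'$.

We split $\langle\xi,t\rangle=\langle\xi,t-t^\circ\rangle+\langle\xi,t^\circ\rangle$ and give one part to each coalition.

*Coalition $A'$.* Take $h_A=\langle\xi,t-t^\circ\rangle$. Under $P_0$ the protocol does not use $\xi$, so $\xi$ is independent of $t-t^\circ$. Thus $\mathbb E_0h_A=0$ and $\mathbb E_0h_A^2\le2\,\mathbb E\|t-t^\circ\|^2$. Gaussian fourth moments and Jensen's inequality give $\mathbb Eh_A^2\lesssim d^2$. By Lemma 1,
$$\mathbb E\langle\xi,t-t^\circ\rangle\lesssim\epsilon\big(\mathbb E\|t-t^\circ\|^2\big)^{1/2}+\sqrt\delta\,d.\tag{8}$$

*Coalition $B'$.* Let $\tilde t^\circ=(\tau t^\circ+\omega\bar X)/\tau_+$, and take
$$h_B=\mathbb E\big[\langle\xi,\tilde t^\circ-\theta\rangle\,\big|\,V_{k+1},Z_s\big]-\frac{d}{(m+1)\tau_+}.$$
Since $\mathbb E\langle\xi,\theta\rangle=0$ and $\mathbb E\langle\xi,\bar X\rangle=d/m$,
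$$\mathbb Eh_B=\frac\tau{\tau_+}\,\mathbb E\langle\xi,t^\circ\rangle.$$
Here $\tau/\tau_+\ge1/2$. As before, $\mathbb Eh_B^2\lesssim d^2$.

Apply Lemma 2 to the partition $(A'\cup\{i\},B')$. Given $(V_{k+1},Z_s)$, the posterior density of $(\theta,\eta_i)$ is proportional to
$$\bar\beta(\theta)\,\exp\Big(-\frac\tau2\|\theta-t_0\|^2-\frac12\|\eta_i\|^2-\frac12\sum_{r'}\|X_{ir'}-\theta-\eta_i\|^2\Big),\tag{9}$$
where $\bar\beta(\theta)\in[0,1]$ is the factor $\beta$ averaged over the data of $B'$ given $\theta$.

This density and $\tilde t^\circ$ depend only on $\mathrm{rec}(A'\cup\{i\},B')$, $D_U$, $Z_s$ and $(X_{ir'})_{r'}$. They involve neither $\chi_{ir}$ nor the rest of the view of $A'\cup\{i\}$. So $h_B$ is a function of the permitted kind for $B'$.

We next compute its first two moments under $P_0$. Condition on everything in $(V_{k+1},Z_s)$ except $x=X_{ir}$. The protocol does not use $x$ under $P_0$. Hence the conditional density $q(x)$ is proportional to the integral of (9) over $(\theta,\eta_i)$. Put $\zeta=\theta+\eta_i$. Differentiating (9) in $x$ gives
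$$\nabla\log q=\mathbb E[\zeta|x]-x,\qquad-\nabla^2\log q=I-\mathrm{Cov}(\zeta|x)\preceq I,$$
$$\nabla t^+=\mathrm{Cov}(\theta,\zeta|x)=\frac{\Sigma^+}{m+1}.$$
The last equality uses $\mathbb E[\zeta|\theta,x]=(\theta+\sum_{r'}X_{ir'})/(m+1)$.

Let $v(x)=t^+-\tilde t^\circ$. Its Jacobian is $\nabla v=(\Sigma^+-I/\tau_+)/(m+1)$. Since $\xi=x-\zeta$, the definition of $h_B$ becomes
$$h_B=\langle\nabla\log q,v\rangle+\mathrm{div}\,v=\frac{\mathrm{div}(qv)}q.$$
Thus $\mathbb E_0h_B=0$. Integrating by parts twice,
$$\mathbb E_0h_B^2=-\mathbb E_0\langle v,\nabla h_B\rangle=\mathbb E_0\big[\mathrm{tr}\big((\nabla v)^2\big)-v^\top(\nabla^2\log q)\,v\big]\le2\,\mathbb E\big[\|\Sigma^+-I/\tau_+\|_F^2+\|v\|^2\big].$$
There are no boundary terms. Indeed, (9) is dominated by a Gaussian function, and every integrand is a polynomial in $x$ and posterior moments.

Finally, $\|v\|\le\|t^+-\tilde t\|+\|t-t^\circ\|$. Apply Lemma 1 to $h_B$, add (8), and average over the ordering and $r$:
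$$\mathbb E\langle\xi_{ir},t\rangle\lesssim\epsilon\Big(\mathbb E\|t-t^\circ\|^2+\mathbb E\|t^+-\tilde t\|^2+\mathbb E\|\Sigma^+-I/\tau_+\|_F^2\Big)^{1/2}+\sqrt\delta\,d.\tag{10}$$

**Step 5: Combining the bounds.** Let $k+1\le N/4$ and $s\le N/4$, so that $\tau\le n$. Multiply (10) by $\tau nm$, and use (5) and (6). The term containing $\delta$ is $\lesssim n^2m\sqrt\delta\,d\le d$. It can be absorbed, because $\Phi\ge d/(2c_1^2)$. We obtain
$$\Phi(k,s)^2\lesssim\frac d{\mathcal E}\Big(\tau^2\,\mathbb E\|t-t^\circ\|^2+\Phi(k+1,s)-\Phi(k,s)+\partial_s\Phi(k+1,s)\Big).$$

Let $\varphi(\ell)=\Phi(\ell,\ell)/d$. Take integers $\ell\ge0$ and $L\ge1$ with $\ell+L\le N/4$, and put $\bar\tau=\lambda^{-2}+2(\ell+L)$. Average the last inequality over $k\in\{\ell,\dots,\ell+L-1\}$ and $s\in[\ell,\ell+L]$. By (7), monotonicity and telescoping, there is a constant $C_0$ depending only on $\gamma$ such that
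$$\varphi(\ell)^2\le\frac{C_0}{\mathcal EL}\big(\bar\tau^2p+\varphi(\ell+L)\big).\tag{11}$$
We also know that $\varphi(0)\ge1/(2\lambda^2)$ and $\varphi(\ell+L)\le3\bar\tau$.

First take $\ell=0$ and $L=\lceil\lambda^{-2}\rceil$. This is at most $N/4$ for large $C_1$, and $\bar\tau\le5\lambda^{-2}$. Then (11) gives
$$\mathcal E\le100\,C_0\,\lambda^2(p+\lambda^2).$$
If $\lambda^2\le p$, then $\lambda^2\gtrsim\mathcal E/p$, and we are done.

Otherwise $W:=200\,C_0\lambda^2/\mathcal E$ satisfies $W\ge\lambda^{-2}$. Put
$$J=\lfloor W\rfloor,\qquad\varphi_j=2^{j-1}\lambda^{-2},\qquad\ell_0=0,\qquad\ell_{j+1}=\ell_j+\lceil2^{-j}W\rceil.$$
Then $\ell_J\le3W$. Since $\mathcal E\ge1/n$, we have $3W\le600\,C_0c_1^2n\le N/4$. So (11) applies to every window $[\ell_j,\ell_{j+1}]$ with $j<J$, and $\bar\tau\le7W$ there.

We have $\varphi(\ell_0)\ge\varphi_0$. On the other hand $\varphi(\ell_J)\le21W<\varphi_J$, because $W\ge c_1^{-2}$ is large. Hence some $j<J$ has $\varphi(\ell_j)\ge\varphi_j$ and $\varphi(\ell_{j+1})<2\varphi_j$. For that window, (11) gives
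$$100\,\varphi_j\le49\,W^2p+2\varphi_j.$$
Thus $W^2p\ge2\varphi_j\ge\lambda^{-2}$, which means $\lambda^6\gtrsim\mathcal E^2/p$. This proves (3). ∎

### A.2 Proof of Corollary 2

Take
$$f(x;g)=\frac13\Big(\frac2{\sqrt d}\sum_j\log\cosh x_j-\langle g,x\rangle\Big).$$
It is $1$-smooth and coercive, and its partial derivatives are bounded by $1/\sqrt d$. Put $\hat g=2\tanh(\hat x)/\sqrt d$, coordinate by coordinate. Then $\nabla F(\hat x)=(\hat g-\bar g)/3$, and Theorem 1 applies to $\hat g$. ∎

### A.3 Proof of Theorem 3

We use four published facts. Here zCDP stands for zero-concentrated differential privacy.

- **(a)** Adding independent discrete Gaussians with parameter $\sigma^2$ to an integer vector of $\ell_2$-sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP. Each has mean zero and variance at most $\sigma^2$ [19].
- **(b)** Pure $\epsilon'$-DP implies $\epsilon'^2/2$-zCDP, and zCDP parameters add under composition. Also, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta')},\delta')$-DP [20]. Our $\rho$ therefore gives $(\epsilon,\delta/4)$-DP.
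- **(c)** Keeping each record independently with probability $u$ turns $\epsilon'$-DP into $\ln(1+u(e^{\epsilon'}-1))$-DP, with respect to adding or removing a record [21].
- **(d)** Suppose fewer than half of $H$ helpers collude. They can evaluate a Boolean circuit on secret-shared inputs with $\mathrm{poly}(H)$ bits per gate and per input bit. The coalition's view can be simulated exactly from its own inputs and the output [8].

**Part (i).** Condition on the public coin, and suppose that some helper is outside the coalition. Give the coalition the shares and noise of all other helpers. These are independent of the data. The remaining broadcast is then determined by the vector of true sums plus the honest helper's noise.

Changing a record changes $pd$ of the sums, each by at most $2$. By (a), this release is $\rho$-zCDP. Privacy follows from (b), after adding the probability $\delta/4$ that no helper is honest.

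Without the reduction modulo $Q$, the estimate is unbiased. Its sampling variance is at most $1/(np)$. The noise contributes at most
$$\frac{H\sigma^2}{(nmp)^2}=\frac{2Hd}{n^2m^2\rho\,p}=\tilde O(\mathcal E/p).$$
The true sums are at most $Q/8$ in absolute value. The reduction therefore increases the magnitude of the total noise in a coordinate by at most a factor of $2$.

Each device sends $\tilde O(pd)$ bits. If the helpers are devices, their broadcasts add $\tilde O(d/n)\le\tilde O(pd)$ bits on average.

**Part (ii).** Each device secretly keeps each pair of a record and a coordinate with probability $p/m$, and rounds the kept entries to signs as before. Each helper draws $d$ discrete Laplace variables, with probabilities proportional to $e^{-\epsilon_0|z|}$, where
$$\epsilon_0=\min\Big\{1,\frac{m\sqrt\rho}{3p\sqrt d}\Big\}.$$
Let $Y$ be the coordinate-wise sum of all signs and all noise, reduced modulo $Q$. Output the projection of $Y/(np\sqrt d)$ onto $[-1/\sqrt d,1/\sqrt d]^d$.

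One honest helper's noise and (c) make each coordinate $(4p\epsilon_0/m)$-DP for replacing a record. The coordinates use independent randomness, so $Y$ is $\rho$-zCDP by (b). The error is
$$O\Big(\frac1{np}+\frac H{(np\epsilon_0)^2}\Big)=\tilde O\Big(\frac1{np}+\mathcal E\Big).$$

To compute $Y$ securely, each device pads or truncates its list of indices and signs to length $2pd+O(\log(n/\delta))$. By a Chernoff bound, some list is truncated with probability at most $\delta/(20n)$. This adds $O(1/n)$ to the error and less than $\delta/4$ to the privacy failure probability.

The lists and noise vectors can be summed by a circuit of size $\tilde O(npd+d)$. The circuit sorts by index with a sorting network, adds each run of equal indices, and sorts again to collect the totals. Fact (d) completes the proof. ∎

### A.4 Proof of Theorem 4

In the peer-to-peer network, choose $O(\log(1/\delta))$ random devices as helpers. By Hoeffding's inequality, the hypothesis of Theorem 3(i) holds when $a<1$, and that of Theorem 3(ii) holds when $a<1/2$. In the server models, the servers are the helpers.

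For (i), apply Theorem 3(ii) with $p=\max\{1/(n\mathcal E),1/d\}$. For the upper bound in (ii), apply Theorem 3(i) with $p=\max\{1/\kappa,1/d\}$.

For the lower bound in (ii), let a protocol with $b=pd$ and $p\le1$ have error at most $\kappa\mathcal E<c\sqrt{\mathcal E}$. If $p\le\sqrt{\mathcal E}$, then (3) gives error at least $c\sqrt{\mathcal E}$, a contradiction. So $p>\sqrt{\mathcal E}$, and (3) gives $p\ge c/\kappa$. ∎

### A.5 Proof of Proposition 5

Use the setting of A.1, with $A$ equal to server 1, $S=[n]$ and $k=0$. Expectations now also average over $s\in[0,\lambda^{-2}]$. By (5) and the monotonicity of $\Lambda$ in $s$,
$$\sum_{i,r}\mathbb E\langle\xi_{ir},t\rangle\ge d/4.$$

Let $R$ be the public coin. Let $u_i$ and $u_i'$ be the messages of device $i$ to servers 1 and 2, and let $y$ be the message of server 2. Put $\Pi_i=(R,(u_j)_{j\ne i},y)$, and define
$$t_i^\circ=\mathbb E[\theta|\Pi_i,Z_s],\qquad t_i'=\mathbb E[\theta|\Pi_i,u_i',Z_s].$$
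By (2), both $\mathbb E\|t-t_i^\circ\|^2$ and $\mathbb E\|t_i'-t_i^\circ\|^2$ are $\lesssim\lambda^2\,\mathbb Eb_i$.

Apply the argument for (8) to $t-t_i^\circ$, with the coalition formed by server 1. Apply it again to $t_i^\circ-t_i'$, with the coalition formed by server 2 and all devices except $i$. This gives
$$\sum_{i,r}\mathbb E\langle\xi_{ir},t-t_i'\rangle\lesssim nm\big(\epsilon\lambda\sqrt b+\sqrt\delta\,d\big).$$

Let $w_{ir}=\mathbb E[\xi_{ir}|\theta,R,u_i']$. Because the protocol has one round, $\xi_{ir}$ is independent of $(\Pi_i,Z_s)$ given $(\theta,R,u_i')$. Hence $\mathbb E\langle\xi_{ir},t_i'\rangle=\mathbb E\langle w_{ir},t_i'\rangle$.

The argument for (8) also gives
$$\mathbb E\|w_{ir}\|^2=\mathbb E\langle\xi_{ir},w_{ir}\rangle\lesssim\epsilon\big(\mathbb E\|w_{ir}\|^2\big)^{1/2}+\sqrt\delta\,d.$$
Since $\sqrt\delta\,d\le\epsilon^2$, we get $\mathbb E\|w_{ir}\|^2\lesssim\epsilon^2$.

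Given $(\theta,R)$, the vectors $\sum_rw_{ir}$ have mean zero and are independent across $i$. Write $t_i'=(t_i'-t)+t$, and use $\mathbb E\|t\|^2\le\lambda^2d$. The Cauchy–Schwarz inequality gives
$$\sum_{i,r}\mathbb E\langle w_{ir},t_i'\rangle\lesssim nm\epsilon\lambda\sqrt b+\sqrt n\,m\epsilon\lambda\sqrt d.$$

The term $nm\sqrt\delta\,d\le d/n$ can be absorbed. Therefore $d\lesssim nm\epsilon\lambda(\sqrt b+\sqrt{d/n})$, that is, $\lambda^2\gtrsim\min\{\mathcal E/p,n\mathcal E\}$. Since $n\mathcal E\ge1$, the proposition follows. ∎
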